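\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\xrightarrow{\mathcal L\text{-}s}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Stable limits of non-normalized functionals\\
on recursive time grids without adaptedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
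\maketitle
\vspace{-3em}
\begin{abstract}
Guo proved a fixed-time stable limit theorem for functionals of an It\^o
semimartingale sampled with steps $(n\theta_{\tau_i^n})^{-1}$, where
$\theta$ is adapted. We drop adaptedness and keep the other hypotheses.
The error remains of order $n^{-1/2}$, but in its limit points the position
of a jump within its sampling interval may be coupled with the Brownian
marks. When finitely many jumps contribute, every coupling occurs along
the whole sequence, for an intensity that does not depend on $n$ and is
uniformly close to one. This intensity can be H\"older of every order
below $1/2$, or continuous and in $W^{s,1}$ for every $s<1$. Conversely,
if $\theta$ is absolutely continuous or H\"older of order above
$1/\sqrt2$, and satisfies a rational independence condition, then Guo's
limit is recovered in logarithmic average. Under that condition, the
Sobolev order needed to exclude other limits of the whole sequence is
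therefore exactly one. The corresponding H\"older order lies in
$[1/2,1/\sqrt2]$; we do not determine it.
\end{abstract}

\section{Introduction}
Let $X$ be an It\^o semimartingale and let $f$ vanish to sufficiently
high order at the origin. Summing $f$ over the increments of $X$ on a fine
grid estimates $\sum_{s\le t}f(\Delta X_s)$. On the grid $i/n$, the error
multiplied by $\sqrt n$ converges stably; see Jacod \cite{J} and Jacod and
Protter \cite[Theorem 5.1.2]{JP}. A jump contributes through the Brownian
increments that precede and follow it in its sampling interval. Its
relative position in that interval, which we call its \emph{phase},
becomes uniform and independent of the Brownian motion.

For quadratic functionals with jumps, Bibinger and Vetter \cite{BV} treat
irregular times independent of $X$, and Vetter and Zwingmann \cite{VZ}
treat exit times. Guo \cite{Guo} considers the scheme of Lindberg and
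Rootz\'en \cite{LR},
\begin{equation}\label{eq:grid}
 \tau_0^n=0,\qquad \tau_{i+1}^n=\tau_i^n+\frac1{n\theta_{\tau_i^n}},
\end{equation}
and proves that the regular-grid limit changes only by a factor
$\theta_{T-}^{-1/2}$ at each jump time $T$. The intensity $\theta$ may
depend on $X$. It must be adapted, because the proof conditions on the
past at the start of each interval.

There are reasons to suspect that adaptedness is only a convenience. The
recursion and the limit make sense for any positive c\`adl\`ag process
bounded away from zero, such as a clock fitted to the whole path. Stable
convergence survives conditioning on any event of positive probability.
Moreover, one path of $\theta$ has to generate the grids for all $n$.
This last constraint is absent from the work of Davis, Ob{\l}\'oj and
Siorpaes \cite{DOS}, who obtain an arbitrary increasing process as the
quadratic variation of Brownian motion along freely chosen anticipating
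partitions. In the opposite direction, Cont and Das \cite{CD} give
conditions for invariance of quadratic variation among partitions with
comparable step lengths. Both papers concern the first-order limit. We
know of no earlier description of the fluctuations on the grids
\eqref{eq:grid} without adaptedness.

We keep all the other hypotheses of \cite{Guo} and prove three results.
First, the normalized error is always tight, and its stable limit points
have Guo's form with phases that may depend on the Brownian marks.
Second, no further restriction holds in general. If finitely many jumps
contribute, every coupling of phases and marks is attained along the
whole sequence by a single $\theta$ close to the constant one. With
infinitely many jumps it is attained to any prescribed accuracy. The paths
of $\theta$ can be H\"older of every order below $1/2$, or continuous and
in every $W^{s,1}$ with $s<1$. Third, suppose that $\theta$ is absolutely
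continuous or H\"older of order above $1/\sqrt2$, and that its integrals
up to the contributing jump times, together with $1$, are rationally
independent. Then Guo's limit holds in logarithmic average, so the whole
sequence can have no other limit. H\"older orders in $[1/2,1/\sqrt2]$
remain open.

Two examples accompany the theorems. In the first, looking ahead by an
arbitrarily short fixed time replaces a Gaussian limit by the maximum of
Slepian's process. The second shows that averaging cannot be removed from
the third result, even for intensities constant in time.

The probabilistic part of the proof uses the truncation scheme of
\cite{JP,Guo}, with the It\^o estimate replaced by one that holds for all
grids at once. The main work concerns the deterministic recursion. The
grids with $n\le N$ have about $N^2$ points in total, and changing
$\theta$ by about $1/N$ at the points of one grid shifts it by a full
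step. We show that the grids can be kept about $N^{-2}$ apart while they
are shifted, which accounts for the exponent $1/2$. For the converse we
combine the divisor bound, a classical tool for Riemann sums
(see \cite{RW}), with a freezing of the recursion on intervals whose
length depends on the frequency. Logarithmic averaging enters as in
Brosamler's almost sure central limit theorem \cite{B}.

Section~\ref{sec:main} states the results, and Section~\ref{sec:examples}
contains the examples. Section~\ref{sec:marks} expresses the error through
phases and local marks. The deterministic results are in
Section~\ref{sec:lemmas}, and the theorems are proved in
Section~\ref{sec:proof}.

\section{Notation and main results}\label{sec:main}

\subsection{Model and assumptions}
We work on a complete space $(\Omega,\F,(\F_s),\Pp)$ satisfying the usual
conditions. Relative to this filtration, $W$ is a $d'$-dimensional
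Brownian motion and $\mu$ is a Poisson measure on $\R_+\times E$ with
compensator $\bar\mu=ds\,\nu(dz)$, where $\nu\ne0$ is $\sigma$-finite. Let
\[
 X_s=X_0+\int_0^s b_u\,du+\int_0^s\sigma_u\,dW_u
 +(\delta\ind_{\{\norm\delta\le1\}})\star(\mu-\bar\mu)_s
 +(\delta\ind_{\{\norm\delta>1\}})\star\mu_s .
\]
The first two assumptions below are in force throughout.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \textbf{Hypothesis (H).} The drift $b$ is progressive and locally
bounded, $\sigma$ is adapted and c\`adl\`ag, and $\delta$ is predictable.
Up to each time of a localizing sequence, $\norm{\delta(s,z)}\wedge1$ is
bounded by a deterministic function of $z$ in $L^2(\nu)$.
\item \textbf{Test function.} We have $f\in C^2(\R^d)$, $f(0)=0$,
$Df(0)=0$ and $\norm{D^2f(x)}=o(\norm x)$ as $x\to0$.
\item \textbf{Sampling intensity.} An \emph{intensity} is an
$\F$-measurable positive c\`adl\`ag process $\theta$ whose paths are
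bounded away from zero on compact intervals. It need not be adapted.
We write $\Theta_s=\int_0^s\theta_u\,du$.
\end{enumerate}
Split $E$ into countably many sets of finite positive measure. Let
$(T_p)_{p\ge1}$ list the successive arrival times of $\mu$ in these sets,
and let $z_p$ be the corresponding points of $E$. These times are
independent of $W$ and include all jump times of $X$. Any finite family
of them has a joint density.

\subsection{Statistic and stable limits}
Fix $t>0$. For the grid \eqref{eq:grid} put
\[
 Z_n=Z_n(f)=\sqrt n\Bigl(\sum_{i\ge1:\,\tau_i^n\le t}
 f(X_{\tau_i^n}-X_{\tau_{i-1}^n})-\sum_{s\le t}f(\Delta X_s)\Bigr).
\]
The phase of a time $s>0$ is
\[
 U_n(s)=\frac{s-\tau_i^n}{\tau_{i+1}^n-\tau_i^n},
 \qquad\text{where }\tau_i^n<s\le\tau_{i+1}^n .
\]
It depends only on the restriction of $\theta$ to $[0,s)$. The
contributing jumps are indexed by
$\cP=\{p:T_p\le t,\ Df(\Delta X_{T_p})\ne0\}$. For $u\in[0,1]$ and a pair
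$\beta=(\beta^-,\beta^+)$ of continuous $\R^{d'}$-valued paths, set
\[
 R_p(u,\beta)=\sigma_{T_p-}\,\beta^-\Bigl(\frac u{\theta_{T_p-}}\Bigr)
 +\sigma_{T_p}\,\beta^+\Bigl(\frac{1-u}{\theta_{T_p-}}\Bigr).
\]

A \emph{marking} is a family $(U_p,B_p)_{p\ge1}$ on an extension of the
space. The $B_p=(B_p^-,B_p^+)$ are independent $2d'$-dimensional Brownian
motions, jointly independent of $\F$. The $U_p$ take values in $[0,1]$ and
may depend in any way on $\F$, on $B$ and on each other. Define
\begin{equation}\label{eq:Z}
 Z(\theta,U)=\sum_{p\in\cP}Df(\Delta X_{T_p})R_p(U_p,B_p).
\end{equation}
The series converges absolutely by Lemma~\ref{lem:marks}. Write $U^\circ$
for independent uniform phases, independent of $(\F,B)$. In this notation,
\cite[Theorem 2.1]{Guo} states that $Z_n\st Z(\theta,U^\circ)$ for every
adapted intensity. Here $\st$ is stable convergence relative to $\F$; see
\cite{HL} for its standard properties.

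\begin{theorem}\label{thm:points}
For any intensity, every subsequence of $(Z_n)$ has a further subsequence
that converges stably to $Z(\theta,U)$ for some marking. In particular,
for every $x\in\R$,
\begin{equation}\label{eq:envelope}
 \limsup_n\Pp(Z_n\ge x)\le\widetilde\Pp\Bigl(\sum_{p\in\cP}
 \max_{0\le u\le1}Df(\Delta X_{T_p})R_p(u,B_p)\ge x\Bigr).
\end{equation}
\end{theorem}

Let $\mathcal H$ consist of the functions that are locally H\"older of
every order $\gamma<1/2$. Let $\mathcal S$ consist of the continuous
functions that are locally in $W^{s,1}$ for every $0<s<1$, meaning that
$|\theta_u-\theta_v|/|u-v|^{1+s}$ is locally integrable in $(u,v)$.

\begin{theorem}\label{thm:all}
Fix a marking, a number $0<\eps<1/2$, and either of the classes
$\mathcal H$ and $\mathcal S$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\cP$ is almost surely finite, there is an intensity with paths
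in that class such that
\[
 |\theta-1|\le\eps,\qquad
 \theta_{T_p}=1\ \text{ and }\ \Theta_{T_p}=T_p\quad(p\in\cP),
\]
and $Z_n\st Z(1,U)$ as $n\to\infty$ through all integers.
\item Without the finiteness assumption, there is an intensity with paths
in that class such that $|\theta-1|\le\eps$ and
\[
 \limsup_n\bigl|\E[Y\varphi(Z_n)]
 -\widetilde\E[Y\varphi(Z(1,U))]\bigr|\le\eps
\]
for all $\F$-measurable $Y$ with $|Y|\le1$ and all $1$-Lipschitz
$\varphi$ with $|\varphi|\le1$.
\end{enumerate}
\end{theorem}

Taking for $U_p$ the first maximizer in \eqref{eq:envelope} shows that the
upper law there is attained when $\cP$ is finite. For smoother intensities
the situation changes.

\begin{theorem}\label{thm:smooth}
Let $\theta$ be an intensity such that, almost surely,
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item on $[0,t]$, $\theta$ is absolutely continuous or H\"older of some
order $\gamma>1/\sqrt2$;
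\item the numbers $1$ and $\Theta_{T_p}$, $p\in\cP$, are linearly
independent over $\mathbb Q$.
\end{enumerate}
Then, for every bounded Lipschitz $\varphi$,
\begin{equation}\label{eq:log}
 \frac1{\log N}\sum_{n\le N}\frac{\varphi(Z_n)}n\longrightarrow
 \widetilde\E\bigl[\varphi(Z(\theta,U^\circ))\mid\F\bigr]
 \qquad\text{in }L^1 .
\end{equation}
Consequently, if $Z_n$ converges in law or stably, then it converges in
the same sense to $Z(\theta,U^\circ)$.
\end{theorem}

\section{The role of the assumptions}\label{sec:examples}
Both examples use the process and test function of
\cite[Proposition 3.1]{Guo}. Thus $T$ is the first arrival of a Poisson
process, $X_s=W_s+\ind_{\{T\le s\}}$ and $f(x)=x^4$. For adapted $\theta$
the limit is $4\theta_{T-}^{-1/2}\ind_{\{T\le t\}}$ times an independent
standard normal variable. With $W_s=0$ for $s<0$, put
\[
 S_n(u;c)=\sqrt n\bigl(W_{T+(1-u)/(nc)}-W_{T-u/(nc)}\bigr).
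\]
Proposition~\ref{prop:expansion} below gives, for any intensity,
\begin{equation}\label{eq:example}
 Z_n=4S_n(U_n(T);\theta_{T-})\ind_{\{T\le t\}}+o_\Pp(1).
\end{equation}
The limit of $S_n(\cdot\,;1)$ is Slepian's process, the centered Gaussian
process on $[0,1]$ with covariance $1-|u-v|$. Let $S^*$ be its maximum,
taken independent of $\F$. With $\Phi$ the standard normal distribution
function, its law is \cite{Sl,Sh}
\begin{equation}\label{eq:slepian}
 \widetilde\Pp(S^*\le x)=\Phi(x)^2-\Phi'(x)\bigl(x\Phi(x)+\Phi'(x)\bigr).
\end{equation}

\subsection{An arbitrarily short look ahead}
\begin{proposition}\label{prop:look}
For every $0<\eps<1/2$ there is an intensity with paths in $\mathcal H$,
and one with paths in $\mathcal S$, such that $|\theta-1|\le\eps$,
$\theta_T=1$, $\Theta_T=T$, each $\theta_s$ is $\F_{s+\eps}$-measurable,
and
\[
 Z_n\st4S^*\ind_{\{T\le t\}} .
\]
\end{proposition}
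\begin{proof}
For $n\ge2/\eps$ let $u_n$ be the first maximizer of $S_n(\cdot\,;1)$, and
put $u_n=0$ otherwise. The sequence is $\F_{T+\eps/2}$-measurable.
Proposition~\ref{prop:prescribe} and Remark~\ref{rem:selection} give an
$\F_{T+\eps/2}$-measurable $\theta$ with the stated path properties that
equals one outside $(T-\eps/2,T)$ and satisfies $U_n(T)-u_n\to0$. Since
$\theta_s=1$ unless $T+\eps/2\le s+\eps$, the variable $\theta_s$ is
$\F_{s+\eps}$-measurable. Now apply \eqref{eq:example} and
Lemma~\ref{lem:marks}.
\end{proof}

By \eqref{eq:slepian}, given $T\le t$, the error in this example stays
below the $95\%$ quantile of the Gaussian limit with asymptotic
probability about $0.73$.

\begin{remark}[Critical smoothness]
These intensities satisfy condition (b) of Theorem~\ref{thm:smooth},
because $T$ is irrational, and they violate its conclusion. Hence absolute
continuity, that is $W^{1,1}$, cannot be weakened to continuity together
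with $W^{s,1}$ for all $s<1$. Nor can $1/\sqrt2$ be replaced by a number
below $1/2$.
\end{remark}

\subsection{An intensity constant in time}
\begin{proposition}\label{prop:constant}
There is an intensity, constant in time and satisfying the hypotheses of
Theorem~\ref{thm:smooth}, for which $Z_n$ has no limit in law.
\end{proposition}
\begin{proof}
Put $c_3=1$ and $\theta^{(k)}=T^{-1}\sum_{j=3}^kc_j/j!$. Recursively, let
$c_{k+1}$ be the first $c\in\{1,\dots,k-1\}$ that maximizes
$S_{k!}(c/(k+1);\theta^{(k)})$. Let $\theta=\lim_k\theta^{(k)}$. The
fractional part of $k!\,\theta T$ lies strictly between $c_{k+1}/(k+1)$
and $(c_{k+1}+1)/(k+1)$. It is never zero, so $\Theta_T=\theta T$ is
irrational, and it equals $U_{k!}(T)$. By \eqref{eq:example} and
Lemma~\ref{lem:marks},
\[
 Z_{k!}\st4\theta^{-1/2}S^*\ind_{\{T\le t\}} .
\]
This law is not symmetric, since $\widetilde\Pp(S^*\le0)=1/4-1/(2\pi)$.
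By Theorem~\ref{thm:smooth}, a limit of the whole sequence would be
symmetric.
\end{proof}

\section{Reduction to the phases and local marks}\label{sec:marks}

\subsection{Localization and the Brownian marks}
The estimates of this section serve to prove convergence in probability,
so we may localize. By \cite[Lemma 4.4.9]{JP} and pathwise clipping of
$\theta$, we assume in the proofs that, for a constant $K\ge1$,
\begin{equation}\label{eq:bounded}
 \norm b+\norm\sigma+\norm X\le K,\quad
 \norm{\delta(s,z)}\le\Gamma(z)\le K,\quad
 \int\Gamma^2d\nu\le K,\quad K^{-1}\le\theta\le K .
\end{equation}
All jumps can then be compensated at the cost of a bounded drift. For
$\nu(A)<\infty$, let $(\G_s^A)$ be the initial enlargement of the
filtration by $\mu|_{\R_+\times A}$. This enlargement preserves the
Brownian property of $W$, the compensator of $\mu|_{\R_+\times A^c}$, and
the stochastic integrals against them \cite[Proposition 2.1.10]{JP}.

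For real $r\ge1$ and $v\ge0$ define
\[
 B_p^{r,-}(v)=\sqrt r\,(W_{T_p}-W_{(T_p-v/r)^+}),\qquad
 B_p^{r,+}(v)=\sqrt r\,(W_{T_p+v/r}-W_{T_p}).
\]
Write $B^r=(B_p^{r,-},B_p^{r,+})_{p\ge1}$. Path spaces carry the locally
uniform topology. Let $\Psi_n$ be the first coordinate of
$\sqrt n\,W_{1/n}$.

\begin{lemma}\label{lem:marks}
We have $(B^n,\Psi_n)\st(B,\Psi)$, where $B$ is as in a marking and $\Psi$
is standard normal and independent of $(\F,B)$. For $H<\infty$, put
\[
 \rho_m(\beta)=\sum_{p\in\cP,\ p>m}\norm{Df(\Delta X_{T_p})}
 \sup_{v\le H}\norm{\beta_p(v)} .
\]
As $m\to\infty$, both $\rho_m(B)$ and $\rho_m(B^n)$ tend to zero in
probability, the latter uniformly in $n$.
\end{lemma}
\begin{proof}
Condition on $\mu$, and restrict to finitely many $p$ and a compact range
of $v$. For large $n$ the time windows involved are disjoint, so
$(B^n,\Psi_n)$ has exactly the limiting law. It is jointly Gaussian with
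$W$, and its covariance with each $W_s$ tends to zero. This proves stable
convergence relative to $\sigma(W,\mu)$. The variables are measurable for
that sigma-field, so the convergence holds relative to $\F$.

Under \eqref{eq:bounded} we have
$\norm{Df(\Delta X_{T_p})}\le C\Gamma(z_p)^2$. Conditioning on $\mu$
bounds the expectations of both tails by
$C\E\sum_{p>m}\Gamma(z_p)^2\ind_{\{T_p\le t\}}$, which tends to zero.
\end{proof}

\subsection{An expansion valid for every intensity}
The first lemma is a maximal version of \cite[Lemma 5.1]{Guo} and
\cite[Proposition 4.4.10]{JP}, and is proved in the same way.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:bounded} and fix $p$ and $H$. In probability, uniformly
in $0<v\le H$,
\begin{align*}
 \sqrt n\,(X_{T_p-}-X_{(T_p-v/n)^+})-\sigma_{T_p-}B_p^{n,-}(v)&\to0,\\
 \sqrt n\,(X_{T_p+v/n}-X_{T_p})-\sigma_{T_p}B_p^{n,+}(v)&\to0.
\end{align*}
\end{lemma}
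\begin{proof}
Let $A$ be the set in which $T_p$ is an arrival time. The window
$[(T_p-H/n)^+,T_p+H/n]$ is $\G_0^A$-measurable. With probability tending
to one it contains no other atom in $A$, and no atom in
$A^c\cap\{\Gamma>n^{-1/4}\}$, a set of measure at most $K\sqrt n$. The
drift, including the compensators of these two kinds of jumps, is
$O(n^{1/4})$. It contributes $O(n^{-1/4})$ after scaling. By Doob's
inequality, the scaled supremum of the remaining compensated jumps has
second moment at most $C\int_{\{\Gamma\le n^{-1/4}\}}\Gamma^2d\nu\to0$.
Finally, freeze $\sigma$ at the left endpoint of each half of the window.
The error vanishes by Doob's inequality, since $\sigma$ is bounded and
c\`adl\`ag, and $\sigma_{(T_p-H/n)^+}\to\sigma_{T_p-}$.
\end{proof}

The next estimate replaces \cite[Lemma 5.2]{Guo}, whose proof needs
stopping times.

\begin{lemma}\label{lem:small}
Assume \eqref{eq:bounded}. If $g\in C^2$, $g(0)=0$, $Dg(0)=0$ and
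$\norm{D^2g(x)}\le a\norm x$ for all $x$, then $\E|Z_n(g)|\le Ca$ for
$n\ge2K$. The constant depends only on $K$, $t$ and the dimensions.
\end{lemma}
\begin{proof}
We have $|g(x)|\le a\norm x^3/6$. Integrating $x^\top D^2g(ux+vy)y$ over
$(u,v)\in[0,1]^2$ gives the case of two terms in
\begin{equation}\label{eq:cubic}
 \Bigl|g\Bigl(\sum_jx_j\Bigr)-\sum_jg(x_j)\Bigr|
 \le\frac a6\Bigl[\Bigl(\sum_j\norm{x_j}\Bigr)^3-\sum_j\norm{x_j}^3\Bigr],
\end{equation}
and the general case follows by induction.

Let $J$ be a deterministic interval of length $h\le1$. Put
$A=\{\Gamma>\sqrt h\}$ and $X'=X-(\delta\ind_A)\star\mu$. The drift of
$X'$ is $O(h^{-1/2})$ and its jumps are at most $\sqrt h$. If $O$ is its
oscillation on $J$, the Burkholder--Davis--Gundy inequalities and
compensation give
\[
 \E[O^4\mid\G_0^A]\le Ch^2,\qquad
 \E\sum_{s\in J}\norm{\Delta X_s'}^3\le Ch^{3/2}.
\]
Let $\Sigma_k=\int_{J\times A}\Gamma^k\,d\mu$, which is
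$\G_0^A$-measurable, and let $m_k=\E\Sigma_k$. Then $m_1\le K\sqrt h$ and
$m_2\le Kh$, while
\[
 \E\Sigma_1^2=m_1^2+m_2,\qquad\E(\Sigma_1^3-\Sigma_3)=m_1^3+3m_1m_2 .
\]
The right side of \eqref{eq:cubic} increases with each $\norm{x_j}$.
Hence, simultaneously for all $[u,v]\subset J$,
\[
 \Bigl|g(X_v-X_u)-\sum_{u<s\le v}g(\Delta X_s)\Bigr|
 \le\frac a6\Bigl[(O+\Sigma_1)^3-\Sigma_3
 +\sum_{s\in J}\norm{\Delta X_s'}^3\Bigr].
\]
The right side has expectation at most $Cah^{3/2}$.

Take $h=2K/n$ and the $O(n)$ intervals $J=[kh/2,kh/2+h]$ with
$0\le k\le2t/h$. Every completed sampling interval lies in one of them,
and each contains at most $2K^2$ sampling intervals. Their total
contribution to $\E|Z_n(g)|$ is at most $Ca$. The jumps after the last
grid point lie in $[t-K/n,t]$ and contribute at most $Ca/\sqrt n$.
\end{proof}

Write $U^n=(U_n(T_p))_{p\ge1}$ and, for $m\le\infty$,
\[
 G_m(u,\beta)=\sum_{p\le m:\ T_p\le t}Df(\Delta X_{T_p})R_p(u_p,\beta_p).
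\]
If $1/\theta\le H$ on $[0,t]$, then for all $u$
\begin{equation}\label{eq:tail}
 |G_\infty(u,\beta)-G_m(u,\beta)|
 \le2\sup_{s\le t}\norm{\sigma_s}\,\rho_m(\beta).
\end{equation}

\begin{proposition}\label{prop:expansion}
For every intensity, $Z_n-G_\infty(U^n,B^n)\to0$ in probability.
\end{proposition}
\begin{proof}
Assume \eqref{eq:bounded}. Both terms are linear in $f$. Multiplying $f$
by a smooth cutoff at scale $\eps$ gives a function $g_\eps$, equal to $f$
on $\{\norm x\le\eps\}$, with
$\norm{D^2g_\eps(x)}\le a_\eps\norm x$ and $a_\eps\to0$ as $\eps\to0$.
For $g_\eps$, both terms have $L^1$ norm at most $Ca_\eps$, by
Lemma~\ref{lem:small} and the calculation in Lemma~\ref{lem:marks}.
We may therefore suppose that $f=0$ on $\{\norm x\le\eps\}$.

There are finitely many jumps larger than $\eps/2$ in $[0,t]$, and none at
$t$. On almost every path, for large $n$, they lie in distinct completed
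intervals, and the other increments have norm at most $\eps$. The length
of the interval containing $T_p$, multiplied by $n$, tends to
$1/\theta_{T_p-}$. By Lemma~\ref{lem:local} and tightness of $B_p^n$, the
increment of $X$ on that interval is
\[
 \Delta X_{T_p}+n^{-1/2}\bigl(R_p(U_n(T_p),B_p^n)+o_\Pp(1)\bigr).
\]
A first-order expansion of $f$ at these jumps finishes the proof.
\end{proof}

\section{Some key lemmas on the phases}\label{sec:lemmas}
All statements in this section concern deterministic intensities, apart
from Remark~\ref{rem:selection}. We write $[g]_\gamma$ for the H\"older
seminorm of order $\gamma$.

\subsection{Shifting many grids with one perturbation}

\begin{lemma}\label{lem:move}
There are absolute constants $C$ and $N_0$ with the following property.
Let $N\ge N_0$, $L=\log N$ and $0<\eta\le1$, and let $I$ be a compact
interval of length $w\in[L^{-3},1]$. For each integer $n\in[N/L,N]$, let
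$\Pi_n$ be a translate of $n^{-1}\mathbb Z$ and let $0\le d_n\le2/N$.

Then there is a Lipschitz function $g$, zero outside $I$, such that for
each of these $n$ the iterates under $x\mapsto x+(1+g(x))/n$ of a point of
$\Pi_n$ to the left of $I$ lie in $\Pi_n+d_n$ once they have passed $I$.
Moreover $\int_I(1+g)^{-1}dx=w$, and
\begin{equation}\label{eq:gbounds}
 \norm g_\infty\le\frac C{Nw},\qquad[g]_{1/2}\le C\eta^{-1/2}L^9,\qquad
 \norm g_1\le\eta,\qquad\norm{g'}_1\le CN .
\end{equation}
\end{lemma}

\begin{proof}
We first choose the orbits, keeping their points apart, and then define
$g$ by interpolation. Constants are absolute, $N$ is large, and $n,m$
range over the integers in $[N/L,N]$.

\emph{Step 1: the ends of the orbits.}
A quarter of $I$ contains at most $N(Nw/4+1)$ points of $\bigcup_n\Pi_n$.
With $\varrho=1/(5N^2)$, the first quarter therefore contains an interval
$[a-\varrho,a+\varrho]$ free of them. Likewise, the last quarter contains
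an interval $[a'-\varrho,a'+\varrho]$ free of $\bigcup_n(\Pi_n+d_n)$.
Let $x_0^n$ be the first point of $\Pi_n$ after $a$. Write the first point
of $\Pi_n+d_n$ after $a'$ as
\[
 x_{M_n}^n=x_0^n+d_n+M_n/n,\qquad\text{so that}\quad
 nw/3\le M_n\le nw+1 .
\]
For $0<\xi<\eta/N$ put $h_n=(1+\xi)/n$ and $x_1^n=x_0^n+h_n$. Choose $\xi$
so that
\begin{equation}\label{eq:launch}
 |x_1^n-x_0^m|\ge\eta N^{-4}L^{-2}\ \ (\text{all }n,m),\qquad
 |x_1^n-x_1^m|\ge\eta N^{-4}L^{-2}\ \ (n\ne m).
\end{equation}
This is possible because the differences are affine in $\xi$, with slopes
$1/n$ and $1/n-1/m$. The excluded values thus have measure at most
\[
 2\eta N^{-4}L^{-2}\Bigl(\sum_{n,m}n+\sum_{n\ne m}\frac{nm}{|n-m|}\Bigr)
 \le\frac{C\eta}{NL}<\frac\eta N .
\]

\emph{Step 2: provisional orbits without clusters.}
Put $D_n=d_n-\xi M_n/n$, so that $|D_n|\le4/N$. Let the $\zeta_n$ be
independent and uniform on $[0,1]$. For $0\le i\le M_n$ and $u=i/M_n$, set
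\[
 y_i^n=x_0^n+ih_n+D_n(3u^2-2u^3)+N^{-1}\zeta_nu^2(1-u)^2 .
\]
This sequence runs from $x_0^n$ to $x_{M_n}^n$ with steps $(1+o(1))/n$.
Also $y_{M_n-1}^n\le a'-\varrho+o(N^{-2})$. For $y\in[a,a']$ define
\[
 s(y)=N^{-1}+\dist(y,\{a,a'\}),\qquad r(y)=\frac{s(y)}{N^2},\qquad
 \ell(y)=\frac{s(y)^2}{N^2L^4},
\]
and $J(y)=[y-4r(y),y+4r(y)]$. We have $s\le1$, and $s$ changes by a factor
$1+o(1)$ over distances $O(N^{-2})$. For $0<i<M_n$ and
$k=\min(i,M_n-i)$,
\begin{equation}\label{eq:sk}
 \frac k{CN}\le s(y_i^n)\le\frac{CLk}N ,
\end{equation}
and $y_i^n$ is uniform on an interval of length between $k^2/(CN^3)$ and
$1/(16N)$.

Fix $y$ and $m$. At most one point of the $m$th sequence lies in $J(y)$,
and only boundedly many indices $i$ can do so as $\zeta_m$ varies. By
\eqref{eq:sk}, such indices have $k\ge Ns(y)/(CL)$. The probability that
some $y_i^m$, $2\le i<M_m$, lies in $J(y)$ is therefore at most
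\[
 \frac{Cr(y)L^2N}{s(y)^2}=\frac{CL^2}{Ns(y)} .
\]
These events are independent in $m$, and their expected number is at most
$CL^2/s(y)$. By Chernoff's bound, their number exceeds $L^3/s(y)$ with
probability at most $2^{-L^3}$. Apply this at $y=y_i^n$ to the indices
$m\ne n$, conditionally on $\zeta_n$. There are at most $2N^2$ pairs
$(n,i)$, and $2N^22^{-L^3}<1$. We can thus fix the $\zeta_n$ so that, among
the points $y_i^n$ with $2\le i<M_n$, each point $y$ has at most
$L^3/s(y)$ others in $J(y)$.

\emph{Step 3: separation.}
Choose the points $x_i^n$, $2\le i<M_n$, one at a time in any order. With
$y=y_i^n$, we require that $x_i^n\in[y,y+r(y)]$, and that it be at
distance at least $\ell(y)$ from all $x_0^m$, all $x_1^m$ and all points
already chosen.

A point already chosen can obstruct this only if its provisional position
is in $J(y)$. A point $x_0^m$ or $x_1^m$ can do so only if
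$m\le C/s(y)$, since it is within $3/m$ of $a$. The forbidden set has
length at most
\[
 2\ell(y)\,\frac{L^3+C}{s(y)}<r(y),
\]
so the choice is possible. All $x_i^n$ with $i<M_n$ lie in $[a,a']$.
Since $\ell(x_1^n)\le CN^{-4}L^{-2}$, this construction and
\eqref{eq:launch} give a constant $c\in(0,1)$ such that
\begin{equation}\label{eq:separated}
 |x_i^n-x_j^m|\ge2c\eta\,\ell(x_i^n)
 \qquad\bigl(1\le i<M_n,\ \ 0\le j<M_m,\ \ (n,i)\ne(m,j)\bigr).
\end{equation}

\emph{Step 4: interpolation.}
For $1\le i<M_n$ put $v_i^n=n(x_{i+1}^n-x_i^n-h_n)$. The two polynomials
in Step 2 have derivatives $O(\min(u,1-u))$, and
$|x_1^n-y_1^n|\le C/(NM_n^2)$. Writing $s=s(x_i^n)$ and using
\eqref{eq:sk} and $M_n\ge nw/3$, we obtain
\begin{equation}\label{eq:heights}
 |v_i^n|\le\frac{Cnk}{NM_n^2}+\frac{Cs}N
 \le C\min\Bigl(\frac1{Nw},\frac{L^7s}N\Bigr).
\end{equation}
Let $\chi$ be one on $[a,a']$, zero outside $[a-\varrho,a'+\varrho]$ and
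linear in between. Define
\[
 g_0(x)=\xi\chi(x)+\sum_n\sum_{i=1}^{M_n-1}v_i^n
 \Bigl(1-\frac{|x-x_i^n|}{c\eta\,\ell(x_i^n)}\Bigr)^+ .
\]
By \eqref{eq:separated}, the tents in this sum do not overlap, and
$x_i^n+(1+g_0(x_i^n))/n=x_{i+1}^n$ for $0\le i<M_n$. Also $g_0$ vanishes
on $\Pi_n$ to the left of $a$ and on $\Pi_n+d_n$ to the right of $a'$.
Thus $g_0$ produces the required orbits.

By \eqref{eq:heights}, the height of a tent divided by the square root of
its width is at most $C\eta^{-1/2}L^9$. Moreover $[\xi\chi]_{1/2}\le C$,
and there are at most $N^2w$ tents. Hence $g_0$ satisfies
\eqref{eq:gbounds}, and in fact $\norm{g_0}_1\le C\eta/N$.

\emph{Step 5: the integral.}
Let $Q$ consist of the endpoints of $I$ and the points of all these orbits
in $I$. It has at most $2N^2w$ elements. The function
$\pi=\ind_I\min(1,N^2\dist(\cdot,Q))$ therefore has integral at least
$w/32$. For small $|\kappa|$, the map
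$\kappa\mapsto\int_I(1+g_0+\kappa\pi)^{-1}dx$ has derivative at most
$-w/C$, and at zero it differs from $w$ by at most $2\norm{g_0}_1$. It
thus equals $w$ for some $|\kappa|\le C\eta/(Nw)$. The function
$g=g_0+\kappa\pi$ has the same orbits and still satisfies
\eqref{eq:gbounds}.
\end{proof}

\subsection{Prescribing the phases}

\begin{proposition}\label{prop:prescribe}
Let $0<t_1<\dots<t_k$ and $0<\eps<1/2$, and let $u_n^p\in[0,1]$ be
arbitrary for $n\ge1$ and $p\le k$. In each of the classes $\mathcal H$
and $\mathcal S$ there is a function $\theta$, equal to one outside
$\bigcup_p(t_p-\eps,t_p)$, such that $|\theta-1|\le\eps$ and
\[
 \theta_{t_p}=1,\qquad\Theta_{t_p}=t_p,\qquad U_n(t_p)-u_n^p\to0
 \qquad(p\le k).
\]
\end{proposition}
\begin{proof}
Treat the times in increasing order, since later changes of $\theta$ do
not affect earlier phases. Fix $T=t_p$. After changing $u_n=u_n^p$ by
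$o(1)$, we may assume that its distance from $\{0,1\}$ is at least
$(\log n)^{-1/2}$ for large $n$. Put $Q_n=T-u_n/n+n^{-1}\mathbb Z$.

Let $N_j=2^j$, and let $I_j$ be the middle third of
$[T-1/j,T-1/(j+1)]$. Its length is $w_j=1/(3j(j+1))$. Take $j_0$ so large
that Lemma~\ref{lem:move} applies to $(N_j,I_j)$ for $j\ge j_0$, and that
$T-1/j_0$ exceeds $T-\eps$ and $t_{p-1}$, where $t_0=0$. On
$[t_{p-1},T]$ we set
\[
 1/\theta=1+\sum_{j\ge j_0}g_j ,
\]
with $g_j$ supported in $I_j$ and chosen recursively. The first bound in
\eqref{eq:gbounds} makes $\theta$ continuous, with $|\theta-1|\le\eps$ if
$j_0$ is large.

Suppose that $\theta$ is defined to the left of $I_j$. It equals one on
the adjacent third. There, for $N_j/\log N_j\le n\le N_j$, the $n$th grid
follows a progression $\Pi_n$. If $n>N_j/2$, choose $d_n\in[0,1/n)$ with
$\Pi_n+d_n=Q_n$. For the other $n$ take $d_n=0$. Let $g_j$ be given by
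Lemma~\ref{lem:move}, with a parameter $\eta_j$ specified below. The
integral identity in that lemma gives $\Theta_T=T$.

Fix a large $n$, and let $j_n$ be the first $j\ge j_0$ with
$N_j/\log N_j>n$. The $n$th grid enters $Q_n$ after the interval $I_j$ for
which $N_j/2<n\le N_j$. It is again in $Q_n$ after each later $I_j$ with
$j<j_n$. From then until it passes $T$, its accumulated deviation from
$Q_n$, multiplied by $n$, is at most
\[
 \sum_{j\ge j_n}(2nw_j+1)\norm{g_j}_\infty
 \le C\,\frac{n+j_n^2}{N_{j_n}}\le\frac C{\log n}.
\]
This is smaller than the distance of $u_n$ from $\{0,1\}$. Hence
$U_n(T)=u_n+O(1/\log n)$.

For the class $\mathcal H$, take $\eta_j=1$. For $\gamma<1/2$ the bounds
$[g_j]_\gamma\le(2\norm{g_j}_\infty)^{1-2\gamma}[g_j]_{1/2}^{2\gamma}$ are
summable. For the class $\mathcal S$, take $\eta_j=e^{-N_j}$. The
$W^{s,1}$ seminorm of $g_j$ is at most
$C_s\norm{g_j}_1^{1-s}\norm{g_j'}_1^s$, which is summable for $s<1$.
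Taking the reciprocal preserves either class.
\end{proof}

\begin{remark}\label{rem:selection}
If $k$, the $t_p$ and the $u_n^p$ are measurable for a complete
sigma-field, then $\theta$ can be chosen measurable for it. Indeed, the
listed properties define a product-measurable subset of
$\Omega\times C(\R_+)$ with nonempty sections. Such a set has a measurable
selection by the von Neumann--Aumann theorem \cite[Theorem III.22]{CV}.
\end{remark}

\subsection{Phases of a smooth intensity}
For $T>0$ and $\tau_i^n<T\le\tau_{i+1}^n$, define $e_n$ by
\begin{equation}\label{eq:euler}
 i+U_n(T)=n\Theta_T-\tfrac12\log(\theta_T/\theta_0)+e_n .
\end{equation}
The recursion \eqref{eq:grid} is Euler's method for $\dot x=1/\theta_x$,
and for smooth $\theta$ the relation $e_n\to0$ is its classical
first-order error expansion. For $\gamma$-H\"older $\theta$, adding the
local errors gives only $e_n=O(n^{1-\gamma})$. Averaging over $n$ gives
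more.

\begin{proposition}\label{prop:rigid}
Let $\theta$ be positive and continuous on $[0,T]$. If it is absolutely
continuous, then $e_n\to0$. If it is H\"older of order
$\gamma\in(1/\sqrt2,1)$, then, for every $\eps>0$,
\[
 \Bigl(\frac1N\sum_{N<n\le2N}e_n^2\Bigr)^{1/2}=O(N^{-\kappa+\eps}),
 \qquad\kappa=\frac{2\gamma^2-1}{2\gamma+1}>0 .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: an integral equation.}
Extend $\theta$ as a constant on each side of $[0,T]$. Put
$\psi=\log\theta\circ\Theta^{-1}$ and $y_i=\Theta_{\tau_i^n}$. Let
$\Lambda_n$ be piecewise linear with $\Lambda_n(y_i)=i$, and set
\[
 \phi_n(y)=ny-\Lambda_n(y),\qquad\varsigma(u)=\tfrac12-\{u\},
\]
where braces denote the fractional part. The recursion reads
$n\int_{y_i}^{y_{i+1}}e^{\psi(y_i)-\psi(y)}dy=1$. If $\omega_i$ is the
oscillation of $\psi$ on $[y_i,y_{i+1}]$, it follows that
\begin{align}\label{eq:cell}
 \phi_n(y_{i+1})-\phi_n(y_i)
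 &=\frac1{y_{i+1}-y_i}\int_{y_i}^{y_{i+1}}(\psi(y)-\psi(y_i))\,dy
   +O(\omega_i^2)\notag\\
 &=\int_{y_i}^{y_{i+1}}\bigl(\tfrac12+\varsigma(\Lambda_n)\bigr)d\psi
   +O(\omega_i^2).
\end{align}
The last integral is a Riemann--Stieltjes integral of a function of
bounded variation against a continuous one. On part of a cell, both it and
the increment of $\phi_n$ are $O(\omega_i)$. The left side of
\eqref{eq:euler} is $\Lambda_n(\Theta_T)+O(\omega_i)$. Hence
\begin{equation}\label{eq:en}
 e_n=-\int_0^{\Theta_T}\varsigma(\Lambda_n)\,d\psi
 +O\Bigl(\max_i\omega_i+\sum_i\omega_i^2\Bigr).
\end{equation}

If $\theta$ is absolutely continuous, so is $\psi$, and the remainder
tends to zero. The bounded functions $\varsigma(\Lambda_n)$ have mean zero
on each cell, so they tend to zero weakly against $L^1$. This proves the
first assertion.

From now on $\psi$ is $\gamma$-H\"older, $N$ is large, $N<n\le2N$ and
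$\eps$ is small. Write $\norm\cdot_N$ for the quadratic mean over these
$n$. The remainder in \eqref{eq:en} is $O(N^{1-2\gamma})$, and
$2\gamma-1\ge\kappa$.

\emph{Step 2: freezing $\phi_n$.}
Let $\psi^\lambda$ be the convolution of $\psi$ with a smooth mollifier at
scale $1/\lambda$. Put $\psi_N=\psi^N$, and
$\psi_\lambda=\psi^\lambda-\psi^{\lambda/2}$ for $\lambda=2N,4N,\dots$.
Then $\psi=\sum_\lambda\psi_\lambda$ uniformly, and
\[
 \norm{\psi_\lambda'}_\infty\le C\lambda^{1-\gamma}\quad(\lambda\ge N),
 \qquad\norm{\psi_\lambda}_\infty\le C\lambda^{-\gamma}\quad(\lambda>N).
\]
Let $J\subset[0,\Theta_T]$ be an interval with left endpoint $\alpha$ and
$1/N\le|J|\le1$. Each of the functions $\varsigma(\Lambda_n(y))$ and
$\varsigma(ny-c)$ has variation at most $CN|J|$ on $J$. For either of
them,
\begin{equation}\label{eq:trivial}
 \Bigl|\int_J\varsigma\,d\psi_\lambda\Bigr|\le CN|J|\lambda^{-\gamma}.
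\end{equation}
This follows from integration by parts if $\lambda>N$, and from the
derivative bound if $\lambda=N$.

Put $o_n(J)=\sup_{y\in J}|\phi_n(y)-\phi_n(\alpha)|$. For $|v|\le o$ we
have
$|\varsigma(u+v)-\varsigma(u)|\le o+\ind_{\{\dist(u,\mathbb Z)\le o\}}$.
Together with \eqref{eq:trivial}, this gives
\begin{equation}\label{eq:freeze}
 \Bigl|\int_J\bigl[\varsigma(\Lambda_n(y))
 -\varsigma(ny-\phi_n(\alpha))\bigr]d\psi_\lambda(y)\Bigr|
 \le C|J|\min\bigl(\lambda^{1-\gamma}o_n(J),\,N\lambda^{-\gamma}\bigr).
\end{equation}
The sum of the right side over $\lambda$ is at most
$C|J|N^{1-\gamma}o_n(J)^\gamma$.

\emph{Step 3: the frozen integrals.}
Let $H_n^\lambda(J)=\sup_c|\int_J\varsigma(ny-c)\,d\psi_\lambda(y)|$. We
claim that
\begin{equation}\label{eq:sieve}
 \norm{H_n^\lambda(J)}_N\le C\lambda^{1/2-\gamma+\eps}|J|^{1/2}.
\end{equation}
Put $a(m)=\int_Je^{2\pi\mathrm imy}\psi_\lambda'(y)\,dy$. The Fourier
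series of $\varsigma$ gives $H_n^\lambda(J)\le\sum_{k\ge1}|a(kn)|/k$. An
integer $m$ has $O(m^{2\eps})$ factorizations $m=kn$. By Cauchy--Schwarz
and Bessel's inequality,
\[
 \Bigl\lVert\sum_{k_0\le k<2k_0}\frac{|a(kn)|}k\Bigr\rVert_N^2
 \le C(k_0N)^{2\eps-1}\sum_m|a(m)|^2
 \le C(k_0N)^{2\eps-1}\lambda^{2-2\gamma}|J| .
\]
Summing square roots over $k_0=\lambda/N,2\lambda/N,4\lambda/N,\dots$
bounds the terms $k\ge\lambda/N$ as in \eqref{eq:sieve}.

Terms $k<\lambda/N$ occur only if $\lambda>N$. Define $a_0(m)$ like
$a(m)$, with $\psi_\lambda$ in place of $\psi_\lambda'$. Integration by
parts gives $|a(m)|\le C\lambda^{-\gamma}+2\pi m|a_0(m)|$. These terms
therefore sum to at most
\[
 C\lambda^{-\gamma}\log\lambda+CN\sum_{k<\lambda/N}|a_0(kn)| .
\]
The first part is covered by \eqref{eq:sieve} because $\lambda|J|\ge1$.
As before, the squared norm of the second is at most
$CN^2(\lambda/N)N^{-1}\lambda^{2\eps-2\gamma}|J|$. This proves
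\eqref{eq:sieve}.

\emph{Step 4: the oscillation of $\phi_n$.}
We next show that
\begin{equation}\label{eq:osc}
 \norm{o_n(J)}_N\le CN^{2\eps}|J|^\gamma
 \qquad\text{if }\ 1/N\le|J|\le N^{-1/(2\gamma+1)} .
\end{equation}
Define $H_n(J)$ like $H_n^\lambda(J)$, with $\psi$ in place of
$\psi_\lambda$. Summing \eqref{eq:sieve} gives
$\norm{H_n(J)}_N\le CN^{1/2-\gamma+\eps}|J|^{1/2}$. We bound
$H_n^*=\sup_{y\in J}H_n([\alpha,y])$ by the Rademacher--Menshov argument.
Bisect $J$ repeatedly until the pieces have length in $[1/N,2/N)$. An
initial segment of $J$ is a union of at most one piece from each
generation and a remainder that contributes $O(N^{-\gamma})$. Bound the
maximum in each generation by the square root of the sum of squares. Then
\[
 \norm{H_n^*}_N\le C(\log N)N^{1/2-\gamma+\eps}|J|^{1/2}
 \le CN^{2\eps}|J|^\gamma .
\]
Now sum \eqref{eq:cell} over an initial segment of $J$ and use
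\eqref{eq:freeze}. Segments shorter than $1/N$ contribute
$O(N^{-\gamma})$. Since $N^{-\gamma}+N^{1-2\gamma}|J|\le2|J|^\gamma$, we
get
\[
 o_n(J)\le C|J|^\gamma+H_n^*+C|J|N^{1-\gamma}o_n(J)^\gamma .
\]
Young's inequality yields
$o_n(J)\le C(|J|^\gamma+H_n^*+N|J|^{1/(1-\gamma)})$. In the range of
\eqref{eq:osc} we have $N\le|J|^{-2\gamma-1}$. Also
$1/(1-\gamma)-2\gamma-1\ge\gamma$, because $\gamma\ge2/3$. This proves
\eqref{eq:osc}.

\emph{Step 5: summation.}
For $N\le\lambda\le N^2$, cut $[0,\Theta_T]$ into intervals of equal
length $h$, where
$\frac12\lambda^{-1/(2\gamma+1)}\le h\le\lambda^{-1/(2\gamma+1)}$. They
are in the range of \eqref{eq:osc}. By \eqref{eq:freeze},
\eqref{eq:sieve} and \eqref{eq:osc},
\[
 \Bigl\lVert\int_0^{\Theta_T}\varsigma(\Lambda_n)\,d\psi_\lambda\Bigr\rVert_N
 \le C\lambda^{2\eps}\bigl(\lambda^{1-\gamma}h^\gamma
 +\lambda^{1/2-\gamma}h^{-1/2}\bigr)\le C\lambda^{2\eps-\kappa}.
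\]
These bounds sum to $O(N^{2\eps-\kappa})$. By \eqref{eq:trivial}, the
terms $\lambda>N^2$ sum to $O(N^{1-2\gamma})$. Since $\eps$ is arbitrarily
small, the result follows from \eqref{eq:en}.
\end{proof}

\section{Proofs of the theorems}\label{sec:proof}
For finite $m$, the function $G_m$ is measurable in $\omega$ and
continuous in $(u,\beta)$, so it preserves stable convergence. By
Proposition~\ref{prop:expansion}, \eqref{eq:tail} and
Lemma~\ref{lem:marks},
\begin{equation}\label{eq:approx}
 \lim_m\limsup_n\E\bigl[1\wedge|Z_n-G_m(U^n,B^n)|\bigr]=0,\qquad
 G_m(U,B)\to Z(\theta,U)\ \text{ in probability}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
The sequence $(U^n,B^n)$ is tight in a Polish space. Every subsequence
therefore has a stably convergent further subsequence
\cite[Chapter 3]{HL}. By Lemma~\ref{lem:marks} the limit is a marking, and
\eqref{eq:approx} gives the convergence of $Z_n$. Every $Z(\theta,U)$ is
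at most the sum of maxima in \eqref{eq:envelope}, so that inequality
follows from the portmanteau theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Step 1: target phases.}
By the randomization lemma, the conditional law of $(U,B)$ given $\F$ is
that of $(\Upsilon(\omega,B,\Psi),B)$ for a measurable map $\Upsilon$ into
$[0,1]^{\mathbb N}$. Approximate $\Upsilon$ in probability by maps
$\Upsilon_k$ into the same space that are continuous in their last two
arguments. For fixed $k$, Lemma~\ref{lem:marks} gives
\[
 \bigl(\Upsilon_k(\omega,B^n,\Psi_n),B^n\bigr)\st
 \bigl(\Upsilon_k(\omega,B,\Psi),B\bigr).
\]
In the variable $\omega$, all these objects are measurable for one
countably generated sub-sigma-field of $\F$. Stable convergence relative
to it is metrizable, and implies stable convergence relative to $\F$ by
conditioning. If $k(n)\to\infty$ slowly enough, the $\F$-measurable
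variables $u_n=\Upsilon_{k(n)}(\omega,B^n,\Psi_n)$ therefore satisfy
$(u_n,B^n)\st(U,B)$.

\emph{Step 2: the intensity.}
For (a), apply Proposition~\ref{prop:prescribe} and
Remark~\ref{rem:selection} to the times $T_p$, $p\in\cP$, and the
corresponding coordinates of $u_n$. For each $m$, tightness of $B^n$ gives
\begin{equation}\label{eq:Gm}
 G_m(U^n,B^n)=G_m(u_n,B^n)+o_\Pp(1)\st G_m(U,B).
\end{equation}
Since $\theta_{T_p-}=1$ for $p\in\cP$, \eqref{eq:approx} proves (a).

For (b), note that \eqref{eq:tail} holds with $H=2$ for all intensities
with $|\theta-1|\le1/2$. By Lemma~\ref{lem:marks}, we can fix $m$ so that
the right side of \eqref{eq:tail}, truncated at $2$, has expectation at
most $\eps/2$ for $\beta=B$ and for every $\beta=B^n$. Prescribe the
phases only for $p\in\cP$ with $p\le m$. Then \eqref{eq:Gm} holds for this
$m$, and its limit is the $m$th partial sum of $Z(1,U)$.
Proposition~\ref{prop:expansion} and the two tail bounds give (b).
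\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Fix $m$, and retain only the coordinates $p\le m$ of $B^r$.
Conditionally on $\mu$, the paths $B_p^{1,\pm}$ agree near zero with
independent Brownian motions. For $q>1$, the scaling
$\beta\mapsto\sqrt q\,\beta(\cdot/q)$ is ergodic for Wiener measure
$\mathbb W$, and it sends $B^r$ to $B^{qr}$. By Birkhoff's theorem, almost
surely,
\begin{equation}\label{eq:ergodic}
 \frac1J\sum_{j\le J}\delta_{B^{q^j}}\longrightarrow\mathbb W
 \quad\text{weakly, for every rational }q>1 .
\end{equation}
This event does not involve $\theta$. Fix a point of it at which (a) and
(b) hold, and retain only the coordinates $p\in\cP$, $p\le m$, of $U^n$.

By (b) and Weyl's theorem, the vectors $(n\Theta_{T_p})_p$ are
equidistributed modulo one. By Proposition~\ref{prop:rigid}, the vectors
$U^n$ differ from them modulo one by a constant vector and by errors whose
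absolute values have Ces\`aro means tending to zero. Hence $U^n$ is
equidistributed on the torus. The boundary of the cube has measure zero,
so $U^n$ is also equidistributed in the cube.

Let $F(u,\beta)$ be bounded and Lipschitz, and let it depend on $\beta$
only through $[0,H]$. Summation by parts gives
\[
 \sum_{q^j<n\le q^{j+1}}\frac1nF(U^n,\beta)\longrightarrow
 \log q\int F(u,\beta)\,du\qquad(j\to\infty).
\]
The convergence is uniform in $\beta$, because the functions
$F(\cdot,\beta)$ are uniformly bounded and uniformly Lipschitz. Within
this block, replacing $B^n$ by $B^{q^j}$ changes $F(U^n,B^n)$ by at most
$C\Delta_q(B^{q^j})$, where
\[
 \Delta_q(\beta)=1\wedge\sup_{1\le r\le q}\ \sup_{v\le H}
 \norm{\sqrt r\,\beta(v/r)-\beta(v)} .
\]
The function $\Delta_q$ is continuous, and
$\int\Delta_q\,d\mathbb W\to0$ as $q\downarrow1$. Sum over the blocks, use
\eqref{eq:ergodic}, and let $q\downarrow1$. We obtain
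\[
 \frac1{\log N}\sum_{n\le N}\frac1n\,\delta_{(U^n,B^n)}\longrightarrow
 du\otimes\mathbb W\quad\text{weakly}.
\]
At the fixed sample point $G_m$ is continuous. Thus \eqref{eq:log} holds
almost surely, and hence in $L^1$, with $G_m(U^n,B^n)$ in place of $Z_n$
and $G_m(U^\circ,B)$ in place of $Z(\theta,U^\circ)$. Letting
$m\to\infty$ and using \eqref{eq:approx} proves \eqref{eq:log}.

Finally, multiply \eqref{eq:log} by a bounded $\F$-measurable $Y$ and take
expectations. If $\E[Y\varphi(Z_n)]$ converges, its logarithmic averages
have the same limit, which must be
$\widetilde\E[Y\varphi(Z(\theta,U^\circ))]$. This proves the last
assertion.
\end{proof}

\end{document}
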